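# A Short Proof of the One-Shot Coupling Bounds for Two Stochastic Recursive Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Rosenthal (2002) used one-shot coupling, and a delayed version of it, to bound the total variation distance between two copies of an auto-regressive Gibbs sampler, and of a chain on Dirichlet process means. We derive both results from one linear recursion and one comparison of densities, without ever making the copies meet. Both printed statements need a correction. The Gibbs bound holds for all times and starting points exactly when the sum of squares of the data is at least an explicit threshold. The general Dirichlet bound can fail for small total mass $a$. We prove it as printed for $a\ge 1/2$, and with leading factor $1/2$ in place of $a$ otherwise. The two bounds for base measures with bounded density are proved as printed for all $a>0$.

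**Keywords.** Markov chain, total variation distance, convergence bounds, stochastic recursive sequence, Doeblin–Fortet inequality, Gibbs sampler, Dirichlet process.

## 1. Introduction.

Let $\{X_n\}$ and $\{Y_n\}$ be independent i.i.d. sequences, and let

$$\Gamma_n=f(X_n,Y_n)\,\Gamma_{n-1}+g(X_n,Y_n).\tag{1}$$

Let $\{\Gamma'_n\}$ be a second copy of this chain, with $(\Gamma_0,\Gamma_0')$ independent of the driving sequences. Write $\|U-V\|=\sup_B|\mathbf P(U\in B)-\mathbf P(V\in B)|$ for the total variation distance between the laws of $U$ and $V$, and put

$$v_n=\|\Gamma_n-\Gamma'_n\|,\qquad d=\mathbf E|\Gamma_0-\Gamma'_0|,\qquad \rho=\mathbf E|f(X_1,Y_1)|.$$

We assume that $d$ and $\rho$ are finite.

The main results of Roberts and Rosenthal (2002), henceforth RR, are their Theorems 6 and 9. (Their Theorems 3 and 4 are coupling tools, which we shall not need.) Theorem 6 concerns a Gibbs sampler for $J\ge2$ normal observations with centred sum of squares $S>0$. It asserts that

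$$v_n\le \Big(\frac J2+1\Big)J^{-n}d,\qquad n\ge1.\tag{2}$$

Theorem 9 concerns the mean of a Dirichlet process with total mass $a$ and base probability measure $\alpha_0$, for which $\rho=a/(a+1)$. With $k_A=\inf_m\alpha_0\{x:|x-m|\ge A\}$, it asserts that

$$v_{n+c}\le (a/A)\rho^nd+(1-k_A)^c,\qquad A>0,\ n\ge1,\ c\ge0.\tag{3}$$

When $\alpha_0$ has a density bounded by $K$, it also asserts that

$$v_{n+c}\le (a/A)\rho^nd+(2AK)^c,\qquad A>0,\ n\ge1,\ c\ge0,\tag{4}$$

$$v_{n+\lceil zn/\log n\rceil}\le 2Kan\rho^nd+e^{-zn},\qquad z\ge0,\ n\ge2.\tag{5}$$

We have rounded the time in (5) up to an integer.

These statements cannot all be kept as printed. The proof of (2) in RR drops a factor $1/S$ and counts one contraction too many. Their proof of (3)–(5) uses $a\ge1$, in their Lemmas 7 and 8. We prove the following.

* Inequality (2) holds for all $S>0$ once the missing factor $J/S$ is restored (Theorem 3). Without that factor, it holds for all times and starting points if and only if $S\ge S_J$, for an explicit $S_J\le J$ (Proposition 7).
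* Inequalities (3)–(5) hold as printed for $a\ge1/2$. For $a<1/2$ they hold with the leading factor $a$ replaced by $1/2$ (Theorem 5).
* Inequality (3) as printed can fail when $a<1/2$ (Proposition 8), but (4) and (5) remain true (Proposition 9).

The whole proof of the two theorems, in a range containing that covered by the arguments of RR, is in Sections 3–6. It rests on a recursion of the form

$$v_{n+1}\le q\,v_n+C\rho^nd.$$

It uses no maximal coupling, no random time at which coupling is attempted, and no differentiation. Section 7 serves only to examine the printed constants outside that range.

The recursion also gives more than the delayed coupling does. For the Dirichlet chain with a bounded base density, it yields $v_n=O(\rho^n)$ (Corollary 6), whereas (5) yields $\rho^{\,n(1-o(1))}$.

**Remark.** From RR we keep the ideas of driving both copies by the same noise, of conditioning on $X_n$ to leave a scale family, and of discarding a window of values of $X_n$.

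The closest later work is that of Madras and Sezer (2010, Theorem 12) and Sixta and Rosenthal (2022, Theorem 3.1), which contains the case $q=0$ of the recursion; see also Qin (2024). Both papers treat the Gibbs sampler. The first allows more general priors and uses drift functions. The second uses a "Sideways Theorem" on densities with finitely many local extrema. Here the two-line Lemma 2 suffices, and it serves for the Dirichlet chain too. We know of no earlier proof of (3) other than that of RR.

## 2. A Warm-Up Example.

To see why $q>0$ should be allowed, take $\Gamma_n=\frac12\Gamma_{n-1}+X_nY_n$. Here $Y_n$ is uniform on $[0,1]$, and $X_n$ equals $0$ with probability $q\in(0,1)$ and $1$ otherwise. From fixed starting points $\gamma\ne\gamma'$,

$$v_1=q+(1-q)\min\big(1,\tfrac12|\gamma-\gamma'|\big).$$

So however close the copies come, a single attempt to join them fails with probability at least $q$. But the obstruction is an atom, and after $n$ steps its mass is only $q^n$. The next section shows that an additive constant $q<1$ in a one-step bound always decays geometrically in this way.

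## 3. A Recursion for the Distance.

Let $P$ be the transition kernel of (1), on an interval $\mathcal X\subseteq\mathbf R$. Since $v_n$ depends only on the marginal laws, we may drive both copies by the same $X_i$ and $Y_i$. Then

$$\Gamma_n-\Gamma_n'=(\Gamma_0-\Gamma_0')\prod_{i=1}^nf(X_i,Y_i),\qquad\text{so}\qquad \mathbf E|\Gamma_n-\Gamma'_n|=\rho^nd.\tag{6}$$

**Theorem 1.** *Suppose that $q,C\ge0$ satisfy*

$$\|P(\gamma,\cdot)-P(\gamma',\cdot)\|\le q+C|\gamma-\gamma'|,\qquad \gamma,\gamma'\in\mathcal X.\tag{7}$$

*Then $v_{n+1}\le q\,v_n+C\rho^nd$ for all $n\ge0$.*

**Proof.** Fix a Borel set $B$, and define

$$h(\gamma)=P(\gamma,B),\qquad \ell(\gamma)=\inf_{w\in\mathcal X}\big[h(w)+C|\gamma-w|\big].$$

The function $\ell$ takes values in $[0,1]$. It is $C$-Lipschitz, being an infimum of $C$-Lipschitz functions. The choice $w=\gamma$ gives $\ell\le h$, and (7) gives $\ell\ge h-q$. Thus $\phi=h-\ell$ takes values in $[0,q]$, and

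$$\mathbf P(\Gamma_{n+1}\in B)-\mathbf P(\Gamma'_{n+1}\in B)=\mathbf E[\phi(\Gamma_n)-\phi(\Gamma'_n)]+\mathbf E[\ell(\Gamma_n)-\ell(\Gamma'_n)].$$

The first term is at most $qv_n$ in absolute value, because $\phi=\int_0^q\mathbf 1\{\phi>t\}\,dt$. The second is at most $C\rho^nd$ in absolute value, by (6). ∎

**Remark.** The case $C=0$ is the contraction inequality of Dobrushin (1956), and the formula for $\ell$ is that of McShane (1934). Inequalities which contract a strong norm up to a multiple of a weak one go back to Doeblin and Fortet (1937) and Lasota and Yorke (1973). Malrieu (2015, Theorem 3.4) gives a bound of the same shape for a particular jump process, by coupling.

## 4. Comparing two scalings.

To check (7) we use two immediate properties of total variation distance. It is unchanged when the same homeomorphism is applied to both variables. Also, a bound which holds conditionally on an auxiliary variable may be averaged over that variable. In both examples these reduce the problem to the following lemma.

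**Lemma 2.** *Let $r>0$, and let $Z$ have density $y^{r-1}\psi(y)$ on $(0,\infty)$, where $\psi$ is non-increasing. Then $\|uZ-wZ\|\le1-(u/w)^r$ whenever $0<u\le w$.*

**Proof.** The density of $wZ$ is $w^{-r}y^{r-1}\psi(y/w)\ge w^{-r}y^{r-1}\psi(y/u)$, and the right side is $(u/w)^r$ times the density of $uZ$. Hence $\mathbf P(uZ\in B)-\mathbf P(wZ\in B)\le1-(u/w)^r$ for every $B$, and complements give the other sign. ∎

The lemma applies to the Gamma$(r,1)$ and Beta$(r,1)$ laws. For the latter the bound is attained, as RR compute in their Lemma 7. Related comparisons of Gamma densities appear in Jovanovski and Madras (2014).

## 5. The Gibbs Sampler.

Let $J\ge2$, $S>0$ and $r=\frac J2+1$. In the sampler of RR, the precision $\tau_n>0$ and the variance $\Gamma_n=1/\tau_n$ evolve by

$$\tau_n=\frac{2G_n}{S+N_n^2\,\Gamma_{n-1}},\tag{8}$$

where the $N_n\sim N(0,1)$ and $G_n\sim\text{Gamma}(r,1)$ are all independent. So $\{\Gamma_n\}$ has the form (1), with $v_n=\|\tau_n-\tau_n'\|$ and

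$$\rho=\mathbf E\Big[\frac{N_1^2}{2G_1}\Big]=\frac1{2(r-1)}=\frac1J.$$

**Theorem 3.** *For two copies of the chain (8), and all $n\ge1$,*

$$\|\tau_n-\tau'_n\|\le\frac JS\Big(\frac J2+1\Big)J^{-n}\,\mathbf E\Big|\frac1{\tau_0}-\frac1{\tau_0'}\Big|.$$

**Proof.** Start from variances $\gamma\le\gamma'$, and condition on $N_1$. The two values of $\tau_1$ are then multiples of $G_1$. By Lemma 2 and Bernoulli's inequality, their distance is at most

$$1-\Big(1-\frac{N_1^2(\gamma'-\gamma)}{S+N_1^2\gamma'}\Big)^r\le\frac{rN_1^2(\gamma'-\gamma)}S.$$

Averaging gives (7) with $q=0$ and $C=r/S$. By Theorem 1, $v_n\le(r/S)J^{1-n}d$. ∎

## 6. The chain of Dirichlet process means.

Let $a>0$, and let $\alpha_0$ be any probability measure on $\mathbf R$. The chain studied by Feigin and Tweedie (1989) and Guglielmi and Tweedie (2001) is

$$\Gamma_n=X_n+Y_n(\Gamma_{n-1}-X_n),\qquad X_n\sim\alpha_0,\quad Y_n\sim\text{Beta}(a,1).\tag{9}$$

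Here $\rho=a/(a+1)$. Put $b=\max(a,\frac12)$.

**Lemma 4.** *Let $Y\sim\mathrm{Beta}(a,1)$, $m=(\gamma+\gamma')/2$ and $x\ne m$. Then the distance between the laws of $x+Y(\gamma-x)$ and $x+Y(\gamma'-x)$ is at most $b|\gamma-\gamma'|/|x-m|$.*

**Proof.** Put $t=|\gamma-\gamma'|/(2|x-m|)$. The claimed bound is $2bt$, so we may assume $t<1$. The numbers $\gamma-x$ and $\gamma'-x$ are $(m-x)(1\pm t)$. By Lemma 2, the distance is therefore

$$\|(1-t)Y-(1+t)Y\|\le1-\Big(\frac{1-t}{1+t}\Big)^a\le1-(1-t)^{2b}\le2bt.$$

The middle step uses $1/(1+t)\ge1-t$ and $a\le b$. The last is Bernoulli's inequality with exponent $2b\ge1$. ∎

**Theorem 5.** *For two copies of the chain (9), all $A>0$, and all integers $n,c\ge0$,*

$$v_{n+c}\le(b/A)\rho^nd+(1-k_A)^c.$$

*Hence (3), (4) and (5) hold with leading factor $b$ in place of $a$, the last two when $\alpha_0$ has a density bounded by $K$. In particular, they hold as printed when $a\ge1/2$.*

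**Proof.** Fix $\gamma,\gamma'$ with midpoint $m$, and let $\beta=\min(1,b|\gamma-\gamma'|/A)$. With probability at least $k_A$ we have $|X_1-m|\ge A$, and then the conditional distance after one step is at most $\beta$, by Lemma 4. Otherwise it is at most $1$. Therefore

$$\|P(\gamma,\cdot)-P(\gamma',\cdot)\|\le1-k_A(1-\beta)\le(1-k_A)+k_A(b/A)|\gamma-\gamma'|.$$

Theorem 1 now gives

$$v_{j+1}\le(1-k_A)\,v_j+k_A(b/A)\rho^jd,\qquad j\ge0.\tag{10}$$

Put $\eta=(b/A)\rho^nd$. For $j\ge n$, (10) implies $v_{j+1}-\eta\le(1-k_A)(v_j-\eta)$. Since $v_n\le1$, we obtain $v_{n+c}-\eta\le(1-k_A)^c$.

If $\alpha_0$ has a density bounded by $K$, then $1-k_A\le2AK$, which gives (4). Taking $A=1/(2Kn)$ and $c=\lceil zn/\log n\rceil$, as RR do, gives (5). ∎

Since $b\rho\le a$, the right side of (3) bounds $v_{n+c+1}$ for every $a>0$. Thus the correction for small $a$ costs at most one iteration.

Iterating (10) from time $0$ instead, and summing the geometric series, gives the following.

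**Corollary 6.** *If $q=1-k_A<\rho$, then for all $n\ge0$,*

$$v_n\le q^n+\frac{b\,k_A}{A(\rho-q)}\,\rho^nd.$$

When $\alpha_0$ has a density bounded by $K$, any $A<\rho/(2K)$ is admissible.

**Remark.** The rate $\rho$ cannot be improved in general. Suppose the starting points are fixed, and lie with the support of $\alpha_0$ in an interval of length $D$. Both copies stay in that interval, so $\rho^nd=|\mathbf E\Gamma_n-\mathbf E\Gamma_n'|\le Dv_n$.

## 7. The remaining parameter values.

Theorems 3 and 5 give the printed constants when $S\ge J$ and $a\ge1/2$, respectively. We now consider smaller $S$ and $a$. Let $\varphi$ be the Gamma$(r,1)$ density, where $r=\frac J2+1$, and put $S_J=J\varphi(r)$.

**Proposition 7.** *For the chain (8), inequality (2) holds for all $n\ge1$ and all starting points if and only if $S\ge S_J$.*

**Proof.** Let $G$ have density $\varphi$. Since $(y\varphi(y))'=(r-y)\varphi(y)$, the number $M=\mathbf E(r-G)^+$ equals $r\varphi(r)$. (It is called $L'(0)$ in RR.) Clearly $M\le r$, so $S_J\le J$.

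For a Borel set $B\subseteq(0,\infty)$, let $p(\lambda)=\mathbf P(G/\lambda\in B)=\int_B\lambda\varphi(\lambda y)\,dy$. Then

$$\lambda p'(\lambda)=\mathbf E[(r-G)\mathbf 1_B(G/\lambda)],$$

which lies in $[-M,M]$ because $\mathbf EG=r$. Apply this with $\lambda=(S+N_1^2\gamma)/2\ge S/2$, and average over $N_1$. This gives (7) with $q=0$ and $C=M/S$. Hence $v_n\le(M/S)J^{1-n}d$, which implies (2) when $S\ge S_J$.

Conversely, let

$$F(\gamma)=\mathbf P(\tau_1\le2r/S\mid\Gamma_0=\gamma)=\mathbf P(G_1\le r+rN_1^2\gamma/S).$$

By dominated convergence,

$$F'(\gamma)=\mathbf E\big[(rN_1^2/S)\,\varphi(r+rN_1^2\gamma/S)\big]\to M/S\qquad\text{as }\gamma\downarrow0.$$

Inequality (2) with $n=1$ forces $F'\le r/J$, and so $S\ge JM/r=S_J$. ∎

**Proposition 8.** *Let $\alpha_0$ be uniform on $\{-1,1\}$, and let $\Gamma_0=31$, $\Gamma_0'=-31$ and $A=n=c=1$. Then (3) fails for all sufficiently small $a>0$.*

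**Proof.** Here $k_1=1/2$, so the right side of (3) is $\frac12+62a\rho=\frac12+O(a^2)$.

Let $B=(-1,0)\cup(1,\infty)$. The sets $B$ and $-B$ are disjoint, and $\Gamma_2'$ has the law of $-\Gamma_2$. Hence

$$v_2\ge2\mathbf P(\Gamma_2\in B)-1=\mathbf P(\Gamma_2\in B\mid X_2=1)+\mathbf P(\Gamma_2\in B\mid X_2=-1)-1.$$

If $X_2=1$, then $\Gamma_2\in B$ whenever $\Gamma_1>1$. This holds unless $X_1=-1$ and $Y_1\le1/16$, so it has probability $1-\frac12 16^{-a}$.

If $X_2=-1$, then $0<\Gamma_2+1\le2Y_2+32Y_1Y_2$. So $\Gamma_2\in B$ whenever $Y_2<1/3$ and $Y_1Y_2<1/96$. By Markov's inequality, this has probability at least $3^{-a}-96\rho^2$. Altogether,

$$v_2\ge3^{-a}-\tfrac12 16^{-a}-96\rho^2=\tfrac12+a\log\tfrac43+O(a^2),$$

which exceeds the right side of (3) for small $a$. ∎

For instance, $a=0.001$ gives $v_2>0.5001$, while (3) would give $v_2<0.50007$. We do not determine all the pairs $(a,n)$ with $a<1/2$ for which (3) survives unchanged. For (4) and (5), however, no change is needed.

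**Proposition 9.** *If $\alpha_0$ has a density bounded by $K$, then (4) and (5) also hold as printed for $0<a<1/2$.*

**Proof.** As before, (5) follows from (4), and (4) is trivial for $c=0$. Fix $n\ge1$ and put $\eta=(a/A)\rho^nd$. Since $b\rho\le a$, (10) gives $v_{j+1}-\eta\le(1-k_A)(v_j-\eta)$ for $j\ge n+1$. As $1-k_A\le2AK$, it suffices to prove $v_{n+1}\le\eta+2AK$.

Take $\gamma\ne\gamma'$ and put $t=\min(1,K|\gamma-\gamma'|)$. The bound of Lemma 4, with $b=1/2$ and $x=X_1$, exceeds a given $y\in(0,1)$ with probability at most $\min(1,t/y)$. Using $\log w\le w/e$, we get

$$\|P(\gamma,\cdot)-P(\gamma',\cdot)\|\le\int_0^1\min(1,t/y)\,dy=2t\log\sqrt{e/t}\le2\sqrt{t/e}\le\sqrt{2K|\gamma-\gamma'|}.$$

Let $\theta=\mathbf E\sqrt{Y_1}=2a/(2a+1)$. Then $\theta^2\le\rho$ by Jensen's inequality, and $\theta^2\le4a\rho$ directly. So $\theta^{2n}\le4a\rho^n$. By the product formula in (6),

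$$v_{n+1}\le\mathbf E\sqrt{2K|\Gamma_n-\Gamma_n'|}\le\theta^n\sqrt{2Kd}\le2\sqrt{\eta\cdot2AK}\le\eta+2AK.\qquad∎$$

## Addendum: a numerical comparison.

Take $\alpha_0$ uniform on $[0,1]$, $\Gamma_0=1/2$, and $\Gamma'_0$ distributed according to the stationary law $\pi$. Then $d\le1/2$. With $A=0.45$ we have $k_A=0.1$, and for $a>9$ Corollary 6 reads

$$\|\mathcal L(\Gamma_n)-\pi\|\le(0.9)^n+\frac{a}{9(\rho-0.9)}\,\rho^n.$$

This is below $0.01$ at $n=447$ when $a=50$, and at $n=947$ when $a=100$. The corresponding figures in RR are $478$ and $1007$.
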